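# How to rank customers for a last-minute offer

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller offers $m$ identical items to a list of customers. Customer $i$ is worth $v_i$ and accepts independently with probability $p_i$, and respondents are served in uniformly random order while stock lasts. Ranking customers by value $v_i$ or by expected revenue $p_iv_i$ can miss the best list. We ask how they should be ranked, and find that the answer is the one-parameter family of indices $p_iv_i/\ln(1+sp_i)$, whose limits at $s=0$ and $s=\infty$ are those two orders.

For every instance and every $m$, some initial segment of one of these rankings earns with $m+5$ items at least what the optimal list earns with $m$. Without spare items it earns a fraction $m/(m+5)$ of the optimum, so the worst-case loss has order $1/m$, against $1/\sqrt m$ for value thresholds. A fraction $m/(m+6)$ can be reached in polynomial time. Conversely, when values are unrestricted, any family of cutoff rules that always makes do with $o(m)$ spare items must approximate each of the logarithmic rules on every finite set of probabilities. The five-item guarantee extends to personalized prices chosen from finite menus.

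**Keywords:** promotional sale, index policies, effective bandwidth, resource augmentation.

## 1 Introduction

In this paper we study how customers should be ranked in the last-minute offer problem of Cominetti, Correa, Rothvoß and San Martín [5]. A seller with $m$ perishable items contacts a list of customers all at once. Each has a known value and a known acceptance probability, and the items go to the first respondents, who arrive in random order. A short list leaves items unsold, while a long list lets low-value customers displace better ones.

For an illustration, take an airline with a few business upgrades left. The simplest procedure is to give each passenger a score and write to those at the top. Two scores are examined in [5]. Ranking by value yields the *threshold strategies*, which are suboptimal but earn a constant fraction of the optimum. Ranking by expected revenue can be arbitrarily poor. This leaves open what role the acceptance probability ought to play in a score.

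Intuitively, a score should measure revenue per unit of inventory consumed. Ranking by value charges a customer the $p$ items that he takes on average, while ranking by expected revenue charges him a whole item. An uncertain customer also adds risk, so the proper charge lies in between. We use the charge $\ln(1+sp)/\ln(1+s)$, where $s\in[0,\infty]$ is common to all customers and is tuned to the instance. The initial segments of the resulting rankings will be called *index strategies*.

We prove that these rankings are sufficient and, in a precise sense, necessary. The best index strategy with five spare items earns at least as much as the optimal list, whatever the inventory, the values and the probabilities (Theorem 7). For each of the two classical orders, no number of spare items is enough. Moreover, if values are unrestricted, a family of cutoff rules that stays away from even one logarithmic rule needs $\Omega(m)$ spare items (Theorem 9 and Corollary 10). This applies, for instance, to the scores $v+\beta p$ and $vp^\beta$ with $\beta$ tuned to the instance.

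For general $m$, the best earlier guarantee that we know is due to Arnosti and Ma [2]. Sharpening [5], they show that thresholds earn a fraction $1-e^{-m}m^m/m!\approx1-1/\sqrt{2\pi m}$ of a linear programming upper bound, and that this is tight. We compare directly with the optimal list, and the loss falls to $5/(m+5)$, which is smaller for $m\ge150$. For one item, [5] gives an approximation scheme, and Ekbatani et al. [8] prove NP-hardness and give an efficient scheme. In a related model where excess acceptances are penalized, Epstein and Ma [9] analyze thresholds. Freund and Zhao [10] show there that thresholds have bounded loss for a fixed set of customer types, but not uniformly over instances. Index strategies have uniformly bounded loss in the static version of that model (Corollary 8). Measuring a simple rule by the extra resources it needs is in the spirit of Bulow and Klemperer [4].

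The logarithmic charge is not new: it is the *effective bandwidth* of Hui [11] and Kelly [12], which describes admissible traffic in a large deviations limit. Kleinberg, Rabani and Tardos [13] use it for stochastic knapsack problems, with multiplicative losses. De [7] gives an approximation scheme for Bernoulli knapsack with an additive error in the overflow probability. Here we need accuracy to within a fixed number of items at every level of risk. We obtain it by showing that the conditional value at risk [14] of a Bernoulli sum is within one unit of its entropic value at risk [1], taken at a suitably changed level. This comparison was suggested by the inequalities of Zubkov and Serov [15] for binomial tails, although the proof does not use them.

In §2 we describe the model and give examples that limit what a ranking can achieve. Section 3 relates revenue to effective bandwidth. In §4 we present the algorithm and prove its guarantee, and in §5 we show that the logarithm cannot be avoided. Section 6 treats personalized prices, and §7 lists some open questions.

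## 2 Problem formulation

There are $m\geq1$ items and a set of customers $C=\{1,\dots,n\}$, with probabilities $p_i\in(0,1]$ and values $v_i>0$. Let $Y_i$ be independent Bernoulli variables with means $p_i$, and put $S_A=\sum_{i\in A}Y_i$ for a list $A\subseteq C$. As in [5], the expected revenue and its optimum are

$$V_m(A)=\sum_{i\in A}p_iv_i\,\mathbb E\Big[\min\Big\{1,\frac m{1+S_{A\setminus i}}\Big\}\Big],\qquad V_m^*=\max_{A\subseteq C}V_m(A).$$

We drop the assumption $\sum p_i\ge m$ of [5], which can always be met by adding worthless customers. Directly from the formula,

$$V_m(A)\le V_M(A)\le\tfrac Mm V_m(A)\qquad\text{for }M\ge m.\tag{1}$$

### 2.1 Index strategies

For $p\in(0,1]$ and $0<s<\infty$ let

$$\psi_s(p)=\frac{\ln(1+sp)}{\ln(1+s)},\qquad\psi_0(p)=p,\qquad\psi_\infty(p)=1,$$

and set $\psi_s(0)=0$. This function is continuous in $s\in[0,\infty]$, and $p\le\psi_s(p)\le1$. The *index* of customer $i$ is

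$$r_i(s)=\frac{p_iv_i}{\psi_s(p_i)},$$

so that $r_i(0)=v_i$ and $r_i(\infty)=p_iv_i$. An *index strategy* is a prefix of an order sorted by decreasing $r_i(s)$ for some $s$, with any choice of tie-breaking.

The derivative of $\ln\ln(1+sp)$ with respect to $\ln s$ is $\nu(sp)$, where $\nu(x)=x/((1+x)\ln(1+x))$ decreases strictly from 1 to 0. Therefore

$$p_i>p_j\ \Longrightarrow\ r_i(s)/r_j(s)\text{ is strictly increasing in }s.\tag{2}$$

We attach to a list its weight, its bandwidth and its expected overflow above an integer $k$:

$$W(A)=\sum_{i\in A}p_iv_i,\qquad\Psi_s(A)=\sum_{i\in A}\psi_s(p_i),\qquad G_A(k)=\mathbb E(S_A-k)^+.$$

### 2.2 Examples and counterexamples

The example used in [5] against thresholds has $m=1$, $p=(0.5,0.5,1)$ and $v=(2,1,0.9)$. At $s=1$ the indices are about $1.71$, $0.85$ and $0.9$, so the optimal list $\{1,3\}$ is an index strategy.

*Spare items do not rescue the classical orders.* For expected revenue this follows from (1) and the arbitrarily poor examples in [5]. For values, let $m=2$ and fix any $M\ge2$. Take a sure customer ($p=1$) of large value $c$, then $M$ customers with probability $1/(4M)$ and value 2, and finally a sure customer of value 1. Then $V_2^*\ge c+1$. With $M$ items, a threshold that omits the last customer earns at most $c+\frac12$. The full list displaces the first customer with a positive probability that does not depend on $c$, so it earns less than $c$ when $c$ is large.

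*Thresholds can lose a fraction of order $1/\sqrt m$ against the optimal list.* Let $m=2h\geq4$. Take $h$ sure customers of value 3, then $2h$ customers with probability $\frac12$ and value 1, and then $h$ sure customers of value $1-1/h$. The sure customers together earn $4h-1$. A threshold inside the first group earns at most $3h$. If a longer threshold has $X$ respondents outside that group, then $X\le3h$ and its conditional revenue is at most

$$\min\Big\{1,\frac{2h}{h+X}\Big\}(3h+X)\le4h-\tfrac12|X-h|.$$

Either $X\le h/2$ surely, or $X$ is a shifted fair binomial with at least $h/2$ trials. In both cases $\mathbb E|X-h|=\Omega(\sqrt h)$.

*Index strategies can lose a fraction of order $1/m$.* Take $m-1$ sure customers of value 1, who come first for every $s$. Add customers $1,2,3$ with $p=(0.1,0.5,0.6)$ and $v=(0.7,0.55,0.5)$. The sure customers together with $D\subseteq\{1,2,3\}$ earn $m-1+W(D)-G_D(1)+O(1/m)$, where

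| $D$ | 1 | 2 | 3 | 1,2 | 1,3 | 2,3 | 1,2,3 |
|---|---|---|---|---|---|---|---|
| $W(D)-G_D(1)$ | .070 | .275 | .300 | .295 | .310 | .275 | .265 |

At $s=2$ the three indices are proportional to about $0.384$, $0.397$ and $0.380$. By (2), customer 2 precedes customer 3 when $s\le2$, and precedes customer 1 when $s\ge2$. Hence no index strategy selects $D=\{1,3\}$, and each loses at least $0.01-O(1/m)$ out of $V_m^*\le m$.

## 3 Estimating the risk of overflow

We first reduce the revenue of a list to its weight and its overflow. We then show that bandwidth controls overflow. Each step costs a bounded number of items.

### 3.1 Revenue and overflow

The following estimate extends the lower bound of [5, §3.3] to several items and adds an upper bound of the same form.

**Lemma 1** *For every list $A$,*

$$\frac{m\,W(A)}{m+G_A(m-1)}\le V_m(A)\le\frac{m\,W(A)}{m+G_A(m+1)}.$$

*Proof.* Fix $i\in A$, and let $D=A\setminus i$ and $\rho=\mathbb E\min\{1,m/(1+S_D)\}$. Jensen's inequality gives

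$$\rho=\mathbb E\frac m{m+(S_D-m+1)^+}\ge\frac m{m+G_D(m-1)}\ge\frac m{m+G_A(m-1)}.$$

For the upper bound we may assume $D\ne\emptyset$. Put $u=\mathbb E\min\{S_D,m\}\le m$, so that $\mathbb ES_D=u+G_D(m)$. Counting sales customer by customer,

$$u=\sum_{j\in D}p_j\,\mathbb E\min\Big\{1,\frac m{1+S_{D\setminus j}}\Big\}\ge\rho\,\mathbb ES_D.$$

Thus $\rho\le u/(u+G_D(m))\le m/(m+G_D(m))$, and $G_D(m)\ge G_A(m+1)$. Multiply both bounds on $\rho$ by $p_iv_i$ and sum over $i$. $\square$

### 3.2 Two measures of risk

For an integer-valued variable $X$ write

$$F(k)=\mathbb P(X\ge k),\qquad G(k)=\mathbb E(X-k)^+,\qquad K(t)=\ln\mathbb Ee^{tX}.$$

We add a subscript $A$ when $X=S_A$. Let $Z$ be standard normal with density $\varphi$. For $\alpha\in(0,1)$ define $x_\alpha$ by $\mathbb P(Z\ge x_\alpha)=\alpha$, and let

$$z_\alpha=\mathbb E[Z\mid Z\ge x_\alpha]=\varphi(x_\alpha)/\alpha,\qquad z_1=0.$$

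The map $\alpha\mapsto z_\alpha$ is a continuous decreasing bijection from $(0,1]$ onto $[0,\infty)$. We shall compare

$$T_\alpha(X)=\min_{k\in\mathbb Z}\Big\{k+\frac{G(k)}\alpha\Big\}\qquad\text{and}\qquad H_\alpha(X)=\inf_{t>0}\frac{K(t)+z_\alpha^2/2}t.$$

The first is the conditional value at risk. The second is the entropic value at risk, with $z_\alpha^2/2$ in place of the usual $\ln(1/\alpha)$. Since $G(k)-G(k+1)=F(k+1)$, the minimum in $T_\alpha$ is attained exactly at those $k$ for which

$$F(k+1)\le\alpha\le F(k).\tag{3}$$

The function minimized in $H_\alpha$ has derivative

$$\frac{J(t)-z_\alpha^2/2}{t^2},\qquad\text{where}\quad J(t)=tK'(t)-K(t)=\int_0^tuK''(u)\,du.\tag{4}$$

Fix a finite sum $S$ of independent Bernoulli variables. We use a maximum principle on the family

$$X_{a,b}=S+N_a-N_b',\qquad a,b>0,$$

where $N_a$ and $N'_b$ are Poisson with means $a$ and $b$, and the three terms are independent. Differences of Poisson variables also appear, as extremal limits of Bernoulli sums, in [3]. Our first lemma is an analogue for tails of Darroch's relation between the mean and the mode [6].

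**Lemma 2** *For $X=X_{a,b}$ let $e_k=\mathbb E[X\mid X\ge k]$ and $t_k=\ln(F(k)/F(k+1))$. Then*

$$e_k\le K'(t_k)\le e_{k+1}\le e_k+1.$$

*Proof.* The variable $X_{a,b}$ is the limit of $S+\mathrm{Bin}(N,a/N)+\mathrm{Bin}(N,1-b/N)-N$. In this limit $F(k)$ and $e_k$ converge, and $K'$ converges locally uniformly. Integer shifts preserve the claim, so it suffices to treat a Bernoulli sum $X=\sum Y_i$ with $F(k+1)>0$.

Let $F_i$ be the tail function of $X-Y_i$, so that $F(k)=p_iF_i(k-1)+(1-p_i)F_i(k)$. Both $F$ and $F_i$ are log-concave, being convolutions of log-concave sequences. Hence

$$\frac{F_i(k-1)}{F_i(k)}\le\frac{F(k)}{F(k+1)}\le\frac{F_i(k)}{F_i(k+1)},$$

where the last ratio may be infinite. Apply the nondecreasing map $x\mapsto p_ix/(1-p_i+p_ix)$ to get

$$\mathbb P(Y_i=1\mid X\ge k)\le\frac{p_ie^{t_k}}{1-p_i+p_ie^{t_k}}\le\mathbb P(Y_i=1\mid X\ge k+1).$$

Summing over $i$ gives the first two inequalities. The third holds because $e_k-k=\sum_{j\ge1}F(k+j)/F(k)$ is nonincreasing in $k$, again by log-concavity. $\square$

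**Lemma 3** *For fixed $\alpha\in(0,1)$ we have $\limsup_{a+b\to\infty}|T_\alpha(X_{a,b})-H_\alpha(X_{a,b})|\le\frac16$.*

*Proof.* Let $\mu$, $\sigma^2$ and $\beta\sigma^2$ be the first three cumulants of $X=X_{a,b}$. Then $\sigma\to\infty$ and $|\beta|\le1$. For complex $|w|\le\frac12$, the fourth derivative of the cumulant generating function of each summand is at most a universal constant times its variance in modulus. Thus

$$K(w)=\mu w+\sigma^2\big(\tfrac12w^2+\tfrac\beta6w^3+O(|w|^4)\big),\tag{5}$$

and likewise $J(t)=\sigma^2(t^2/2+O(t^3))$ for $0\le t\le\frac12$. Write $z=z_\alpha$. By (4), the infimum in $H_\alpha$ is attained at $t=(z/\sigma)(1+O(1/\sigma))$, and substitution gives

$$H_\alpha(X)=\mu+\sigma z+\tfrac\beta6z^2+o(1).\tag{6}$$

Next let $\chi(u)=\mathbb Ee^{iu(X-\mu)}$ and $x=(k-\mu)/\sigma$. Apply the identity $y^+=\frac y2+\frac1\pi\int_0^\infty(1-\cos uy)u^{-2}du$ to $X-k$ and to $\sigma(Z-x)$, which have equal means:

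$$G(k)-\sigma\,\mathbb E(Z-x)^+=\frac1\pi\int_0^\infty\mathrm{Re}\Big[e^{-iu\sigma x}\big(e^{-\sigma^2u^2/2}-\chi(u)\big)\Big]\frac{du}{u^2}.$$

Multiplying over the summands gives $|\chi(u)|\le e^{-\sigma^2(1-\cos u)}$. By dominated convergence, the range $u\ge\delta$ therefore contributes $o(1)$ uniformly in $k$, for any fixed $\delta>0$. If $\delta$ is small, then for $0<y\le\delta\sigma$ formula (5) yields

$$\frac\sigma{y^2}\big(e^{-y^2/2}-\chi(y/\sigma)\big)=\frac{i\beta}6\,ye^{-y^2/2}+O\Big(\frac{y^2+y^4}\sigma e^{-y^2/4}\Big).$$

The range $u\le\delta$ thus contributes $\frac\beta{6\pi}\int_0^\infty y\sin(xy)e^{-y^2/2}dy+o(1)=\frac\beta6x\varphi(x)+o(1)$. Uniformly in $k$, we obtain

$$k+\frac{G(k)}\alpha=\mu+\sigma h(x)+\frac{\beta x\varphi(x)}{6\alpha}+o(1),\qquad h(x)=x+\frac{\mathbb E(Z-x)^+}\alpha.$$

The function $h$ is smooth and strictly convex, with minimum $z$ at $x_\alpha$. Some integer $k$ has $|x-x_\alpha|\le1/\sigma$, and for it $\sigma h(x)=\sigma z+o(1)$. Since $x\varphi(x)$ is bounded, any minimizing $k$ has $x\to x_\alpha$. Hence

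$$T_\alpha(X)=\mu+\sigma z+\tfrac\beta6x_\alpha z+o(1).$$

By (6) it remains to check that $0\le z(z-x_\alpha)\le1$. This follows from $z\ge\max\{0,x_\alpha\}$ and $\mathrm{Var}(Z\mid Z\ge x_\alpha)=1-z(z-x_\alpha)$. $\square$

**Proposition 4** *For every finite sum $S$ of independent Bernoulli variables and every $\alpha\in(0,1]$,*

$$|T_\alpha(S)-H_\alpha(S)|\le1.$$

*Proof.* For $\alpha=1$ both quantities equal $\mathbb ES$. Let $\alpha<1$ and $D(a,b)=T_\alpha(X_{a,b})-H_\alpha(X_{a,b})$. Differentiating the Poisson weights gives

$$\partial_aG(k)=F(k),\qquad\partial_bG(k)=-F(k+1),\qquad\partial_aK(t)=e^t-1,\qquad\partial_bK(t)=e^{-t}-1.$$

In particular $T_\alpha$ is Lipschitz in $(a,b)$. By (4), the infimum in $H_\alpha$ is attained at a unique $t>0$, which depends smoothly on $(a,b)$, and $H_\alpha=K'(t)$.

Fix $\eta>0$ and suppose that $|D|$ exceeds 1 somewhere on $[\eta,\infty)^2$. By Lemma 3, $|D|$ attains its maximum over this quadrant at some point $(a,b)$. Let $t$ be the minimizer at that point, and move in the direction $(1,e^t)$, which stays in the quadrant. The derivative of $K(t)$ in this direction is zero, and hence so is the derivative of $H_\alpha$.

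Condition (3) holds for one or two integers $k$, and after a small displacement the minimum in $T_\alpha$ is still attained at one of them. The one-sided derivative of $D$ is therefore

$$\min_k\frac{F(k)-e^tF(k+1)}\alpha=\min_k\frac{F(k+1)}\alpha\,(e^{t_k}-e^t),$$

taken over these $k$. For each of them, (3) gives

$$e_k=k+\frac{G(k)}{F(k)}\le T_\alpha\le k+\frac{G(k)}{F(k+1)}=e_{k+1},$$

so Lemma 2 implies $|K'(t_k)-T_\alpha|\le1$. If $D>1$, then $K'(t_k)>H_\alpha=K'(t)$ and $t_k>t$ for each such $k$, so $D$ increases. If $D<-1$, then $t_k<t$ and $D$ decreases. Both cases contradict maximality.

Thus $|D(\eta,\eta)|\le1$. As $\eta\downarrow0$, the cumulant generating function of $X_{\eta,\eta}$ decreases pointwise to that of $S$, so $H_\alpha(X_{\eta,\eta})\to H_\alpha(S)$. Also $T_\alpha(X_{\eta,\eta})\to T_\alpha(S)$, which completes the proof. $\square$

### 3.3 Overflow and bandwidth

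With $t=\ln(1+s)$ we have $\Psi_s(A)=K_A(t)/t$, and so

$$H_\alpha(S_A)=\min_{s\in[0,\infty]}\Big\{\Psi_s(A)+\frac{z_\alpha^2}{2\ln(1+s)}\Big\},\tag{7}$$

where the values at the endpoints are understood as limits.

Fix a reference list $A$. The function $J_A$ of (4) is continuous and nondecreasing, from $J_A(0)=0$ to $J_A(\infty)=-\sum_{i\in A}\ln p_i$. Define $\alpha(s)$ by

$$z_{\alpha(s)}^2/2=J_A(\ln(1+s)).$$

Then $\alpha(s)$ is continuous and nonincreasing on $[0,\infty]$, with $\alpha(0)=1$. We say that a level $\alpha\in[0,1]$ *matches* $s$ if $\alpha=\alpha(s)$, or if $s=\infty$ and $\alpha\le\alpha(\infty)$. By (4), if a positive level $\alpha$ matches $s$, then $s$ attains the minimum (7) for the list $A$.

Fix also an integer $k$, and associate with any list $P$ the interval

$$I_P=[F_P(k+3),\,F_P(k+2)].$$

**Lemma 5** *If $\Psi_s(P)\le\Psi_s(A)$ and $I_P$ contains a level that matches $s$, then $G_P(k+2)\le G_A(k)$.*

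*Proof.* Call the level $\alpha$. If $\alpha=0$, then $F_P(k+3)=0$ and so $G_P(k+2)=0$. Otherwise, using $s$ in (7) for both lists gives $H_\alpha(S_P)\le H_\alpha(S_A)$. By (3) and two applications of Proposition 4,

$$k+2+\frac{G_P(k+2)}\alpha=T_\alpha(S_P)\le T_\alpha(S_A)+2\le k+2+\frac{G_A(k)}\alpha.\qquad\square$$

Call two lists $P$ and $P'$ *close* if $S_P$ and $S_{P'}$ can be coupled to differ by at most 1. In that case $F_P(k+3)\le F_{P'}(k+2)$ and vice versa, so $I_P$ and $I_{P'}$ intersect.

## 4 A sweep algorithm

The algorithm follows the ranking as $s$ runs from 0 to $\infty$. We allow a tolerance $\varepsilon\in[0,1)$, so that logarithms need not be compared exactly. An order is *$\varepsilon$-sorted at $s$* if $r_i(s)\ge(1-\varepsilon)r_j(s)$ whenever $i$ precedes $j$. An *$\varepsilon$-sweep* is a sequence of orders $\pi_0,\dots,\pi_L$, with numbers $0=s_0\le\dots\le s_{L+1}=\infty$, such that

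- $\pi_l$ is $\varepsilon$-sorted at every $s\in[s_l,s_{l+1}]$;
- consecutive orders differ by at most one exchange of adjacent customers.

> **ALGORITHM — SWEEP**
> *construct an $\varepsilon$-sweep $\pi_0,\dots,\pi_L$*
> *evaluate the revenue of every prefix of these orders*
> *return the best prefix.*

A 0-sweep exists. By (2), two indices that are not identical functions of $s$ meet at most once. The order is constant between meeting points, and at each meeting point we pass to the next order by bubble sort. No pair is exchanged twice, and an exchange creates one new prefix. Hence there are at most $n(n+1)/2$ nonempty candidates. All are index strategies, they do not depend on $m$, and they include the prefixes of an order by value. Each is evaluated in $O(n^3)$ arithmetic operations [5].

For rational data and rational $\varepsilon>0$, an $\varepsilon$-sweep can be built in time polynomial in the input size and $1/\varepsilon$. Let $\delta=\varepsilon/4$ and $p_{\min}=\min_ip_i$. Take the grid formed by $0$, $\infty$ and the numbers $\delta(1+\delta)^h$, $h=0,1,\dots$, up to the first that exceeds $p_{\min}^{-\lceil2/\delta\rceil}$. On every cell, each $\ln\psi_s(p_i)$ varies by at most $\delta$. For the first cell, the inner cells and the last cell, this follows respectively from

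$$p\le\psi_s(p)\le p(1+s),\qquad\Big|\frac{d\ln\psi_s(p)}{d\ln s}\Big|\le1,\qquad1\ge\psi_s(p)\ge1-\frac{\ln(1/p)}{\ln(1+s)}.$$

At each grid point, sort by indices computed to within a factor $e^{\pm\delta}$. The orders at both ends of a cell are then $\varepsilon$-sorted throughout the cell, since $e^{-4\delta}\ge1-\varepsilon$. Join them by bubble sort. The intermediate orders are also $\varepsilon$-sorted, because they place every pair as one of the two end orders does.

### 4.1 Choosing the ranking

For each $s$, the ranking collects weight with the least bandwidth. To apply Lemma 5 we must also make the overflow probability of the chosen prefix match $s$. A discrete intermediate value argument does this.

**Proposition 6** *Given an $\varepsilon$-sweep, a list $A$ and an integer $k$, some prefix $B$ of one of its orders satisfies*

$$W(B)\ge(1-\varepsilon)W(A)\qquad\text{and}\qquad G_B(k+3)\le G_A(k).$$

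*Proof.* We may assume $A\ne\emptyset$. Let $w=(1-\varepsilon)W(A)$, and let $P_l$ be the longest prefix of $\pi_l$ with $W(P_l)<w$.

First, $\Psi_s(P_l)\le\Psi_s(A)$ for all $s\in[s_l,s_{l+1}]$. This is clear if $P_l$ is empty. Otherwise let $r$ be the least index in $P_l$ at $s$. The indices outside $P_l$ are at most $r/(1-\varepsilon)$, so

$$r\,\Psi_s(P_l\setminus A)\le W(P_l\setminus A)\le(1-\varepsilon)W(A\setminus P_l)\le r\,\Psi_s(A\setminus P_l),$$

where the middle inequality uses $W(P_l)<w$.

Second, $P_{l-1}$ and $P_l$ are close. Suppose that the two orders differ by exchanging customers $i$ and $j$, who follow a common prefix $Q$. If $W(Q)\ge w$ or $W(Q\cup\{i,j\})<w$, then $P_{l-1}=P_l$. Otherwise both lists are among $Q$, $Q\cup\{i\}$ and $Q\cup\{j\}$, so both sums lie between $S_Q$ and $S_Q+1$.

Now put $\alpha_l=\alpha(s_l)$ for $l\le L$, and $\alpha_{L+1}=0$. Every level in $[\alpha_{l+1},\alpha_l]$ matches some $s\in[s_l,s_{l+1}]$. Take the least $l$ with $F_{P_l}(k+2)\ge\alpha_{l+1}$, which exists since $l=L$ qualifies. Then $F_{P_l}(k+3)\le\alpha_l$. Indeed $\alpha_0=1$, while for $l>0$ closeness gives

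$$F_{P_l}(k+3)\le F_{P_{l-1}}(k+2)<\alpha_l.$$

Hence $I_{P_l}$ meets $[\alpha_{l+1},\alpha_l]$, and Lemma 5 yields $G_{P_l}(k+2)\le G_A(k)$.

Since $W(C)\ge w$, we may extend $P_l$ by the next customer of $\pi_l$. The resulting prefix $B$ has $W(B)\ge w$ and $G_B(k+3)\le G_{P_l}(k+2)$. $\square$

### 4.2 Proof of the guarantee

**Theorem 7** *For every instance and every $m\ge1$ there is an index strategy $B$ with*

$$V_{m+5}(B)\ge V_m^*\qquad\text{and}\qquad V_m(B)\ge\frac m{m+5}V_m^*.$$

*For rational data, a list with revenue at least $\frac m{m+6}V_m^*$ can be computed in polynomial time.*

*Proof.* Let $A$ be optimal for $m$ items, and take $B$ from Proposition 6 with $k=m+1$. Using both bounds of Lemma 1,

$$V_{m+5}(B)\ge\frac{W(B)}{1+G_B(m+4)/(m+5)}\ge\frac{(1-\varepsilon)W(A)}{1+G_A(m+1)/m}\ge(1-\varepsilon)V_m^*.$$

By (1), $V_m(B)\ge(1-\varepsilon)\frac m{m+5}V_m^*$. Taking $\varepsilon=0$ proves the first claim. For the second, select every customer if $m\ge n$, and otherwise run SWEEP with $\varepsilon=1/(m+6)$. $\square$

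The last example of §2.2 shows that the order $1/m$ of the loss is tight for index strategies.

Proposition 6 also applies to the simultaneous offering model of [9], in which every respondent is served and each one beyond the first $m$ costs a penalty $c\ge0$.

**Corollary 8** *Let $U_m(A)=W(A)-c\,G_A(m)$. Some index strategy $B$ satisfies $U_{m+3}(B)\ge\max_AU_m(A)$ and $U_m(B)\ge\max_AU_m(A)-3c$.*

*Proof.* Apply Proposition 6 to an optimal $A$ with $\varepsilon=0$ and $k=m$, and note that $G_B(m)\le G_B(m+3)+3$. $\square$

## 5 The logarithm is necessary

One may wonder whether a simpler family of scores would do equally well. A *cutoff rule* is any function $g:(0,1]\to[0,\infty]$. A list *complies* with $g$ if it contains every customer with $v_i>g(p_i)$ and none with $v_i<g(p_i)$. Every prefix for a score that increases strictly with $v$ complies with such a rule. For index strategies the rules are

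$$f_{\lambda,s}(p)=\lambda\,\psi_s(p)/p.$$

We show that each of these curves is forced by some instance.

**Theorem 9** *Let $f=f_{\lambda,s}$ with $\lambda,s\in(0,\infty)$. Fix $q_1,\dots,q_d\in(0,1]$ and $\eta\in(0,1)$. There is $\delta>0$ such that, for all large $m$, some instance has the following property. If a list earns at least $V_m^*$ with at most $(1+\delta)m$ items, then for each $j$ it contains a customer with characteristics $(q_j,(1+\eta)f(q_j))$ and omits one with characteristics $(q_j,(1-\eta)f(q_j))$.*

*Proof.* Put $t=\ln(1+s)$, $\ell(p)=\ln(1+sp)$ and $q_0=1/(2+s)$. Rescale the values so that $pf(p)=\ell(p)$. Let $\theta>0$ be small, and put $\delta=\theta^2$ and $r=\lfloor\theta m\rfloor$. Implied constants below do not depend on $\theta$ or $m$, and $m$ is large given $\theta$. The instance has

- $2m$ *base* customers with characteristics $(q_0,(1+\eta)f(q_0))$;
- for each $j$, $r$ *good* customers $(q_j,(1+\eta)f(q_j))$ and $r$ *bad* customers $(q_j,(1-\eta)f(q_j))$;
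- one sure customer, labeled 0, of value $c=e^{tm-K_A(t)}$, where $A$ is the set of base and good customers.

Since $K_A(t)=\sum_{i\in A}\ell(p_i)$, we have

$$\ln c=m\ln\frac{(2+s)^2}{4(1+s)}-O(\theta m).$$

Thus $c$ grows exponentially with $m$ when $\theta$ is small, while all the other values add up to $O(m)$. Markov's inequality gives $\mathbb P(S_A\ge m)\le1/c$. The list $A\cup\{0\}$ serves all its respondents unless $S_A\ge m$, so

$$V_m^*\ge c+W(A)-\frac{c+O(m)}c\ge c+W(A)-2.$$

By (1) it suffices to consider $M=\lfloor(1+\delta)m\rfloor$ items. A list that earns $V_m^*$ must contain customer 0, so write it as $B\cup\{0\}$ with $0\notin B$. When $S_B=M$, customer 0 is displaced with probability $1/(M+1)$. The revenue is therefore at most $c+W(B)-c\,\mathbb P(S_B=M)/(M+1)$, and it follows that

$$W(B)\ge W(A)-2,\qquad c\,\mathbb P(S_B=M)=O(m^2).\tag{8}$$

Let $\omega$ and $\omega'$ be the sums of $\ell(p_i)$ over $B\setminus A$ and $A\setminus B$. The first part of (8) reads $(1-\eta)\omega-(1+\eta)\omega'\ge-2$, that is,

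$$K_B(t)-K_A(t)=\omega-\omega'\ge\eta(\omega+\omega')-2.\tag{9}$$

In particular $\omega'\le\omega+2=O(\theta m)$, so $B$ contains $N=2m-O(\theta m)$ base customers.

Let $\tilde{\mathbb P}$ be the measure with density $e^{tS_B-K_B(t)}$. Under it the customers remain independent, and each base customer in $B$ accepts with probability $q_0e^t/(1+sq_0)=\frac12$. Condition on the at most $2dr$ other members of $B$. The event $S_B=M$ then asks a $\mathrm{Bin}(N,\frac12)$ variable to take a value $h$ with $|h-N/2|=O(\theta m)$. For small $\theta$ we have $N\ge m$ and $0\le h\le N$. The entropy bound for binomial coefficients gives $2^{-N}\binom Nh\ge e^{-4(h-N/2)^2/N}/(N+1)$, so

$$\tilde{\mathbb P}(S_B=M)\ge e^{-O(\theta^2m)}/(2m+1).$$

Suppose the conclusion fails for some $j$. Then $B$ omits all the good customers or contains all the bad customers of that type, so $\omega+\omega'\ge r\ell_0$ with $\ell_0=\min_j\ell(q_j)$. By (9),

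$$\begin{aligned}\ln\big(c\,\mathbb P(S_B=M)\big)&=K_B(t)-K_A(t)-t(M-m)+\ln\tilde{\mathbb P}(S_B=M)\\&\ge\big(\eta\ell_0\theta-O(\theta^2)\big)m-O(\ln m).\end{aligned}$$

For small $\theta$ this grows linearly in $m$, which contradicts (8). $\square$

**Corollary 10** *Let $\mathcal F$ be a family of cutoff rules. Suppose that, for every $m$ and every instance, some list complying with a rule in $\mathcal F$ earns at least $V_m^*$ with $m+k_m$ items, where $\liminf k_m/m=0$. Then every $f_{\lambda,s}$ with $\lambda,s\in(0,\infty)$ lies in the closure of $\mathcal F$ in the topology of pointwise convergence.*

*Proof.* Given $f=f_{\lambda,s}$, points $q_1,\dots,q_d$ and $\eta$, apply Theorem 9 with a large $m$ for which $k_m\le\delta m$. The rule $g\in\mathcal F$ used on that instance satisfies $|g(q_j)-f(q_j)|\le\eta f(q_j)$ for all $j$. $\square$

The function $f_{\lambda,s}$ is strictly convex, being a multiple of $\int_0^s(1+up)^{-1}du$. Its logarithm is strictly concave in $\ln p$, because $\nu$ is decreasing. So neither the scores $v+\beta p$ nor the scores $vp^\beta$ approximate it at three points, and both families need $\Omega(m)$ spare items. The same is true of index strategies themselves if any open interval of values of $s$ is forbidden, since the ratio $f_{\lambda,s}(\frac12)/f_{\lambda,s}(1)$ is continuous and strictly monotone in $s$.

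## 6 Personalized prices

The final remarks of [5] propose quoting a separate price to each customer. We model this by giving each customer a finite menu of options $(p,v)$ with $p,v>0$, together with the null option $(0,0)$. A *profile* chooses one option per customer. Its revenue, weight, bandwidth and overflow are those of the list formed by its non-null options.

Call a profile *$(\lambda,s)$-greedy* if each customer's option maximizes

$$pv-\lambda\,\psi_s(p)$$

over his own menu. Up to ties, the customers are then coordinated through only two numbers.

**Theorem 11** *For all finite menus and every $m\ge1$, there are $\lambda>0$, $s\in[0,\infty]$ and a $(\lambda,s)$-greedy profile $B$ such that $V_{m+5}(B)\ge V_m(A)$ for every profile $A$.*

*Proof.* Let $A$ be optimal. We may assume $W(A)>0$, and we use §3.3 with this $A$ and $k=m+1$. Call a profile $P$ *critical at $s$* if there are $\lambda>0$ and a profile $B$, differing from $P$ in one customer, such that both are $(\lambda,s)$-greedy and

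$$W(P)<W(A)\le W(B).$$

Greediness gives $W(P)-\lambda\Psi_s(P)\ge W(A)-\lambda\Psi_s(A)$, and hence $\Psi_s(P)\le\Psi_s(A)$. Let $I(s)$ be the union of the intervals $I_P$ over the profiles critical at $s$. It suffices to find an $s$ for which $I(s)$ contains a matching level. Lemma 5 then gives $G_B(m+4)\le G_P(m+3)\le G_A(m+1)$, and we conclude as in Theorem 7.

The set $I(s)$ is nonempty. As $\lambda$ decreases from $\infty$ towards 0, the greedy profiles pass from weight zero to maximum weight. They change at finitely many values of $\lambda$, and at each of these the customers can be changed one at a time.

Next, $I(s)$ is an interval. Adding the two optimality inequalities shows that, for $\lambda<\lambda'$, every $(\lambda,s)$-greedy profile weighs at least as much as every $(\lambda',s)$-greedy profile. So all the profiles critical at $s$ share one $\lambda$. Order each customer's maximizing options by $p$, which makes $pv$ nondecreasing. A *path* goes from the lowest greedy profile to the highest, raising one customer by one step at a time. Its *exit* is its last profile of weight below $W(A)$, which is critical.

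Any two paths are linked by exchanges of consecutive steps of different customers. As in Proposition 6, one exchange leads to a close exit. Furthermore, every critical $P$ is close to the exit of a path through $P$ and its partner $B$, since the two differ in at most one customer. The intervals $I_P$ therefore have a connected union.

Finally, the set of $s$ at which a given $P$ is critical is closed. Indeed, there are finitely many partners $B$, and for each of them $\lambda$ stays in a compact subset of $(0,\infty)$. It is at least $W(B)-W(P)$, because the bandwidths differ by at most 1. It is at most the largest value, because $B$ uses a non-null option.

It follows that the sets

$$\{s:\min I(s)\le\alpha(s)\}\qquad\text{and}\qquad\{s:\max I(s)\ge\alpha(s)\}$$

are closed. They cover $[0,\infty]$, and the first contains 0. If the first also contains $\infty$, then $\min I(\infty)$ matches $s=\infty$. Otherwise both sets are nonempty, so they share a point $s$, and there $\alpha(s)\in I(s)$. $\square$

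## 7 Final Remarks

By §2.2 and Theorem 7, the least number of spare items that always suffices for index strategies lies between one and five. Our proof spends two items in Lemma 1, two in Lemma 5, and one on the last customer of the prefix. We do not know whether a single item is enough. The exact worst-case ratio of index strategies for small $m$ is also open.

The instances of Theorem 9 contain a customer whose value is exponentially large in $m$. When all values lie within a fixed ratio, a smaller family of scores may suffice, and it would be interesting to determine it.

Effective bandwidth is also defined for customers who request several units, as in the knapsack extension suggested in [5]. Lemma 2 relies on log-concavity, which can fail in that setting. A natural question is whether spare capacity proportional to the largest request still allows an index strategy to match the optimum.

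## References

[1] Ahmadi-Javid A., *Entropic value-at-risk: a new coherent risk measure*, Journal of Optimization Theory and Applications 155, 1105-1123 (2012).

[2] Arnosti N., Ma W., *Tight guarantees for static threshold policies in the prophet secretary problem*, EC 2022; arXiv:2108.12893.

[3] Baillon J.-B., Cominetti R., Vaisman J., *A sharp uniform bound for the distribution of sums of Bernoulli trials*, arXiv:0806.2350.

[4] Bulow J., Klemperer P., *Auctions versus negotiations*, American Economic Review 86, 180-194 (1996).

[5] Cominetti R., Correa J.R., Rothvoß T., San Martín J., *Optimal selection of customers for a last-minute offer*, Operations Research 58, 878-888 (2010).

[6] Darroch J.N., *On the distribution of the number of successes in independent trials*, Annals of Mathematical Statistics 35, 1317-1321 (1964).

[7] De A., *Boolean function analysis meets stochastic optimization: an approximation scheme for stochastic knapsack*, SODA 2018; arXiv:1712.00918.

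[8] Ekbatani F., Niazadeh R., et al., *Non-exclusive notifications for ride-hailing at Lyft I: single-cycle approximation algorithms*, arXiv:2603.21533 (2026).

[9] Epstein B., Ma W., *Selection and ordering policies for hiring pipelines via linear programming*, arXiv:2210.04059.

[10] Freund D., Zhao J., *Overbooking with bounded loss*, arXiv:2204.11148.

[11] Hui J.Y., *Resource allocation for broadband networks*, IEEE Journal on Selected Areas in Communications 6, 1598-1608 (1988).

[12] Kelly F.P., *Effective bandwidths at multi-class queues*, Queueing Systems 9, 5-16 (1991).

[13] Kleinberg J., Rabani Y., Tardos É., *Allocating bandwidth for bursty connections*, SIAM Journal on Computing 30, 191-217 (2000).

[14] Rockafellar R.T., Uryasev S., *Conditional value-at-risk for general loss distributions*, Journal of Banking and Finance 26, 1443-1471 (2002).

[15] Zubkov A.M., Serov A.A., *A complete proof of universal inequalities for the distribution function of the binomial law*, Theory of Probability and its Applications 57, 539-544 (2013).
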